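# Distributed Differential Privacy in Stochastic Convex Optimization with One-Time Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic convex optimization when the server is untrusted and each of $n$ users takes part in only one round of secure aggregation. For smooth losses in $d$ dimensions, the best known privacy cost in this model is $\tilde O\big((\sqrt d/(\epsilon n))^{4/5}\big)$, whereas a trusted server pays $\tilde\Theta\big(\sqrt d/(\epsilon n)\big)$. We close this gap. For $O(1)$-smooth losses, our protocol attains the minimax excess risk of the central model up to a constant factor, under both pure and approximate differential privacy (DP). It uses $O(n^{1/4}\log^2 n)$ rounds on any compact convex domain, which also answers a question of Choquette-Choo, Ganesh and Thakurta posed for a trusted server. For non-smooth losses we do not reach the central rate, but we improve the exponent of the privacy cost from $2/3$ to $3/4$, and from $4/3$ to $3/2$ under strong convexity. The protocol places the fresh batches and distributed discrete noise that Chowdhury and Zhou used for bandits inside a recursive accelerated method.

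## 1 Introduction

Stochastic convex optimization (SCO) asks for a parameter with small expected loss, given samples from an unknown distribution. It covers many standard tasks in regression and classification. When each sample belongs to a person, training can reveal that person's data.

Differential privacy [DMNS06] limits this leakage, at a price that depends on whom the users trust. In the *central model*, the server sees the raw data, and privacy adds $\tilde\Theta(\sqrt d/(\epsilon n))$ to the statistical error $1/\sqrt n$ [BST14, BFTT19, FKT20]. In the *local model*, every message must be private on its own, and the error rises to order $\sqrt d/(\epsilon\sqrt n)$ [DJW18].

The *distributed model* lies between the two. Users add small amounts of noise, and the server receives only a secure sum or a shuffle of their messages. Central rates are attainable in this model if the server can call the same users repeatedly [CJMP22, LR23]. However, devices are often available only once. Cheu, Joseph, Mao and Peng [CJMP22] therefore introduced *sequentially interactive* protocols, in which each user belongs to one batch. Their bounds are the best we know of for this setting, and they leave three gaps: (i) for smooth losses, the privacy cost is $\tilde O((\sqrt d/(\epsilon n))^{4/5})$; (ii) for non-smooth losses, the exponent falls to $2/3$; (iii) pure DP is not covered. Optimal single-pass central algorithms do not transfer, because they hide iterates [FKT20] or correlate noise across batches [ZTC22, CGT24]. This raises the following question:

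> *Can an efficient protocol attain the central excess risk when the server keeps no secrets and each user is contacted once?*

**Table 1.** Privacy term of the excess risk. Loss parameters are constants, and factors logarithmic in $d$ and $1/\delta$ are omitted. The quantity $x$ is $\sqrt d/(\epsilon n)$ under approximate DP and $d/(\epsilon n)$ under pure DP.

| Trust model | Privacy | Smooth | Non-smooth | Non-smooth, strongly convex |
|---|---|---|---|---|
| Central [BFTT19, FKT20, ALD21] | either | $x$ | $x$ | $x^2$ |
| Distributed, returning users [CJMP22, LR23] | approximate | $x$ | $x$ | $x^2$ |
| Distributed, one-time users [CJMP22] | approximate | $x^{4/5}$ | $x^{2/3}$ | $x^{4/3}$ |
| **Distributed, one-time users (Theorems 1, 2)** | **either** | $x$ | $x^{3/4}$ | $x^{3/2}$ |

**Our contributions.** The answer is yes for smooth losses. We start from the way Chowdhury and Zhou [CZ22] obtain central regret for bandits without a trusted server. Their algorithm computes each estimate from a fresh batch and forgets earlier ones. Batch sizes grow geometrically, and the users in a batch contribute shares of one infinitely divisible noise variable. Privacy noise therefore never accumulates.

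A bandit algorithm needs only logarithmically many estimates per arm, while a first-order method needs polynomially many gradients. We arrange these gradients in a shallow hierarchy whose levels have geometrically decreasing cost.

**1.** We give a recursive accelerated method that uses only the mean and variance of a private summation protocol (Algorithms 1–3 and Lemma 1).

**2.** With Pólya noise it satisfies pure DP, and with Skellam noise it satisfies approximate DP. In both cases it attains the central minimax rate for $O(1)$-smooth losses, with no extra logarithmic factor (Theorems 1 and 2). Each user computes at most two gradients and submits $\tilde O(d)$ bits. Any constant fraction of honest users in each batch suffices.

**3.** For these losses it needs $O(n^{1/4}\log^2n)$ rounds. Choquette-Choo, Ganesh and Thakurta [CGT24] obtained $\tilde O(n^{1/4})$ rounds in a single pass with a trusted server, provided the domain contains the unconstrained minimizer. Without that assumption they needed $\sqrt n$ rounds, and they asked whether it can be removed. We remove both the assumption and the trusted server.

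**4.** For large smoothness $\beta$, our privacy cost grows as $\beta^{1/3}$. This gives the non-smooth entries of Table 1. We show that the whole trade-off is tight for zero-respecting methods that use only two moments of the noise (Proposition 1). We do not determine the optimal non-smooth rate over all protocols.

**Related work.** Appendix A discusses further work and the origins of our tools.

## 2 Preliminaries

We first describe the optimization problem and then the privacy model. Norms are Euclidean unless marked otherwise.

**Learning Model and Excess Risk in SCO.** Let $W\subset\mathbb R^d$ be compact and convex with diameter $D$, and let $\Pi_W$ be the projection onto $W$. There are $n\ge2$ users holding i.i.d. samples $z_1,\dots,z_n$. Each loss $f(\cdot,z)$ is convex and $L$-Lipschitz on $W$. Let $F(w)=\mathbb E f(w,z)$, with minimizer $w^*\in W$. The excess risk of an output $\hat w$ is $\mathbb EF(\hat w)-F(w^*)$.

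The losses are *$\beta$-smooth* if their gradients on $W$ are bounded by $L$ and are $\beta$-Lipschitz. We write $b=\beta D/L$, with $b=\beta=\infty$ for non-smooth losses. As in [CGT24], *$O(1)$-smooth* means $b=O(1)$.

**Differential Privacy.** Two datasets are neighbors if they differ in one user's sample.

**Definition 1 (Differential Privacy).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(Z)\in E]\le e^\epsilon\Pr[\mathcal M(Z')\in E]+\delta$ for all neighbors $Z,Z'$ and all events $E$. The case $\delta=0$ is pure DP.

**Distributed Differential Privacy.** The users are divided into disjoint batches, one per round. The server chooses a randomizer for each batch on the basis of earlier rounds. Each user in the batch applies it once and submits a vector in $\mathbb Z_M^d$. Secure aggregation (SecAgg) [BIK+17], which we treat as an ideal primitive, reveals only the sum modulo $M$.

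A fixed set of users may collude with the server. We assume that at least a fraction $\gamma\in(0,1]$ of each batch is honest, meaning outside this set. The coalition can subtract its own messages, so it learns the sum of the honest messages in each batch.

**Definition 2 (Distributed DP).** A protocol is $(\epsilon,\delta)$-DP in the distributed model if the coalition's entire view is $(\epsilon,\delta)$-DP as a function of the honest users' samples.

Risk is measured when all users follow the protocol.

## 3 A Generic Algorithm for Private Optimization

The optimizer accesses data only through *batch queries*. A query consists of a function $\varphi(z,s)\in\mathbb R^d$, a distribution for an auxiliary variable $s$, a bound $C\ge\sup\|\varphi\|$, and a batch size $m$. The server sends an independent draw $s_i$ to each of $m$ new users, and user $i$ evaluates $\varphi(z_i,s_i)$. We require that, conditionally on the past, the answer $\hat\varphi$ satisfies

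$$\mathbb E\hat\varphi=\mathbb E\varphi(z,s),\qquad \mathbb E\|\hat\varphi-\mathbb E\varphi(z,s)\|^2\le C^2v(m),\qquad v(m):=\frac1m+\frac{\kappa^2}{m^2}.\tag{1}$$

The parameter $\kappa$ measures the privacy noise. Our batch sizes have the form

$$m(S,\theta):=\Big\lceil \frac{2\theta^2}{S}+\frac{2\kappa\theta}{\sqrt S}\Big\rceil,\qquad\text{so that}\qquad v(m(S,\theta))\le \frac S{\theta^2}.\tag{2}$$

### 3.1 Batch-Based Recursive Acceleration

Algorithm 1 is an accelerated loop with two subroutines. Given a finitely supported distribution $\pi$ on $W$, $\mathsf{Est}(\pi)$ uses a fresh batch to estimate the average gradient under $\pi$. The subroutine $\mathsf{Step}$ plays the role of a gradient step of length $\lambda$. It returns a new point and a distribution over the points whose gradients justify the move. We write $A_t=t(t+1)/2$, and $\delta_x$ for the point mass at $x$.

**Algorithm 1: $\mathsf{Loop}(x,S,\lambda,\mathsf{Step},\mathsf{Est})$**

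1. Set $y_0=u_0=x$.
2. For $t=1,\dots,S$:
   - $x_t=(A_{t-1}y_{t-1}+t\,u_{t-1})/A_t$.
   - $g_t=\mathsf{Est}(\delta_{x_t})$.
   - $(y_t,\pi_t)=\mathsf{Step}(x_t,g_t)$.
   - $h_t=\mathsf{Est}(\pi_t)$.
   - $u_t=\Pi_W\Big(x-\frac{\lambda}{2(5+t/S)}\sum_{i\le t}i\,h_i\Big)$.
3. Return $y_S$ and $\pi=\sum_{t\le S}t\,\pi_t/A_S$.

The estimates computed inside $\mathsf{Step}$ are discarded. The loop keeps the points that $\mathsf{Step}$ visited, and asks new users for the gradients there.

A long step is implemented by a loop of shorter steps. This inner loop already has a gradient estimate $g$ at its center, so it queries only gradient differences.

**Algorithm 2: $\mathsf{Step}_{j,\Lambda}(x,g)$**

1. Let $Q=\beta\Lambda$. If $Q\le1$, return $\big(\Pi_W(x-\Lambda g/2),\ \delta_x\big)$.
2. Set $S=\max\big\{256,\ \min\{256^{2^j},\lceil4\sqrt Q\rceil\}\big\}$ and $\lambda=7\Lambda/A_S$.
3. Define $\mathsf{Est}(\pi')$ as follows. Let $\rho=\mathbb E_{s\sim\pi'}\|s-x\|$. If $\rho=0$, skip the batch and return $g$. Otherwise return $g+\hat\varphi$, where $\hat\varphi$ answers the query
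$$\varphi(z,s)=\rho\,\frac{\nabla f(s,z)-\nabla f(x,z)}{\|s-x\|},\quad \Pr[s]=\frac{\pi'(s)\|s-x\|}{\rho},\quad C=\beta\rho,\quad m=m(S,200Q).$$
4. Return $\mathsf{Loop}(x,S,\lambda,\mathsf{Step}_{j+1,\lambda},\mathsf{Est})$.

The outermost loop queries full gradients.

**Algorithm 3: $\mathsf{Main}(x,D,\alpha)$**, with start $x$, distance bound $D$ and target risk $\alpha\le LD$

1. Let $N=LD/\alpha$ and $\bar b=\min\{\beta D/L,\,N\}$.
2. If $\beta D/L>N$, reset $\beta=L^2/\alpha$ and replace $f(w,z)$ by its Moreau envelope $\min_{w'\in W}\{f(w',z)+\frac\beta2\|w'-w\|^2\}$.
3. Set $T=\max\{256,\lceil\bar b^{2/3}\rceil\}$, $\Lambda=4D^2/\alpha$ and $\lambda=7\Lambda/A_T$.
4. Let $\mathsf{Est}(\pi')$ answer the query $\varphi(z,s)=\nabla f(s,z)$, with $s\sim\pi'$, $C=L$ and $m=m(T,200N)$.
5. Output the point returned by $\mathsf{Loop}(x,T,\lambda,\mathsf{Step}_{0,\lambda},\mathsf{Est})$.

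All batch sizes are determined in advance. Each user evaluates at most two gradients. When line 2 applies, she instead evaluates at most two proximal points of her own loss.

### 3.2 Batch Queries via Discrete Privacy Noise

We answer queries with a vector version of the protocol in [CZ22], which builds on [BBGN20, CY21].

**Algorithm 4: Local Randomizer and Analyzer**

1. **Parameters:** precision $k=\lceil\sqrt{dm}\rceil$, margin $\tau=\lceil k\kappa n^2\rceil$, and modulus $M=2(mk+\tau)+1$.
2. **User $i$:** Clip $\varphi(z_i,s_i)$ to norm $C$ and multiply it by $k/C$. Round each coordinate independently and without bias to an adjacent integer, obtaining $X_i$. Draw $\eta_i\in\mathbb Z^d$ with independent mean-zero coordinates. Submit $X_i+\eta_i$ modulo $M$.
3. **Server:** Represent each coordinate of the secure sum in $[-mk-\tau,\,mk+\tau]$, and multiply by $C/(km)$.

Clipping has no effect under our assumptions on $f$. It ensures that privacy holds even when those assumptions fail.

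## 4 Achieving Pure DP in the Distributed Model

The distribution $\mathrm{P\acute olya}(r,q)$ has mass $\frac{\Gamma(i+r)}{i!\,\Gamma(r)}q^i(1-q)^r$ at $i=0,1,\dots$. We use the following standard properties [GX17].

**Fact 1 (Pólya Shares).** $\mathrm{P\acute olya}(r,q)$ has variance $rq/(1-q)^2$. For a common $q$, the parameter $r$ adds under independent sums. The difference of two independent $\mathrm{P\acute olya}(1,q)$ variables is discrete Laplace, with mass proportional to $q^{|i|}$.

**Theorem 1 (Pure DP via SecAgg).** Let $\epsilon\in(0,1]$ and $\kappa=6d/(\epsilon\sqrt\gamma)$. In Algorithm 4, let each coordinate of $\eta_i$ be the difference of two independent $\mathrm{P\acute olya}\big(1/(\gamma m),\,e^{-\epsilon/(4k\sqrt d)}\big)$ variables. For a suitable $\alpha$, Algorithm 3 uses at most $n$ users, is $(\epsilon,0)$-DP in the distributed model, and has excess risk

$$O\left(LD\left[\frac1{\sqrt n}+\min\left\{(1+b)^{1/3}\,\frac\kappa n,\ \Big(\frac\kappa n\Big)^{3/4}\right\}\right]\right).\tag{3}$$

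It runs for $O\big(n^{1/4}\sqrt{1+\min\{b,\sqrt n\}}\,\log^2n\big)$ rounds, and each user submits $O(d\log(nd\kappa))$ bits.

If $F$ is $\mu$-strongly convex, a restarted version has the same privacy guarantee and excess risk

$$O\left(\frac{L^2}{\mu}\left[\frac1n+\min\left\{\Big(\frac\kappa n\Big)^2+\frac\beta\mu\Big(\frac\kappa n\Big)^3,\ \Big(\frac\kappa n\Big)^{3/2}\right\}\right]\right).\tag{4}$$

The proof is in Appendix C. All implied constants are absolute.

**Theorem 1 is optimal for smooth losses.** For constant $b$ and $\gamma$, bound (3) is $O(LD(1/\sqrt n+d/(\epsilon n)))$. Whenever this is below the trivial bound $LD$, it is the minimax rate of the central model [BST14, ALD21].

**Number of rounds.** For constant $b$, there are $O(n^{1/4}\log^2n)$ rounds, wherever the unconstrained minimizer lies. The algorithm makes one pass, uses at most two gradients per sample, and is private without convexity. These properties also hold in Theorem 2 below, which answers question (a) of [CGT24, Section 1].

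## 5 Achieving Approximate DP in the Distributed Model

Approximate DP allows $\kappa$ to scale with $\sqrt d$. Let $\mathrm{Sk}(\sigma^2)$ be the Skellam distribution, the law of the difference of two independent Poisson variables with mean $\sigma^2/2$. Its variance is $\sigma^2$, and this parameter adds under independent sums.

**Fact 2 (Skellam Mechanism [AKL21, Theorem 3.5]).** Let $X\sim\mathrm{Sk}(\sigma^2)$ and $\Delta\in\mathbb Z$. For every integer $a\ge2$, the order-$a$ Rényi divergence between $X+\Delta$ and $X$ is at most

$$\frac{a\Delta^2}{2\sigma^2}+\frac{(2a-1)\Delta^2+6|\Delta|}{4\sigma^4}.$$

**Theorem 2 (Approximate DP via SecAgg).** Let $\epsilon\in(0,1]$, $\delta\in(0,1/e]$ and $\kappa=12\sqrt{d\log(1/\delta)}/(\epsilon\sqrt\gamma)$. In Algorithm 4, draw each coordinate of $\eta_i$ from $\mathrm{Sk}\big(128k^2\log(1/\delta)/(\gamma m\epsilon^2)\big)$. The resulting protocol is $(\epsilon,\delta)$-DP in the distributed model. The risk, round and communication bounds of Theorem 1 hold with this $\kappa$.

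**Comparison with the central model.** For constant $b$ and $\gamma$, the risk is
$$O\Big(LD\Big(\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{\epsilon n}\Big)\Big).$$
This is the central rate [BFTT19], and it is optimal in the usual range of $\delta$ [BST14, SU16]. Without smoothness, (3) attains the non-private rate for $\kappa\le n^{1/3}$. The bound of [CJMP22] does so for $\kappa\le n^{1/4}$.

**Remark 1 (Secure Shuffling).** Theorem 3.2 of [CJMP22] gives an $(\epsilon,\delta)$-DP shuffle protocol for summing vectors of norm at most $C$. It is unbiased and has variance $O(dC^2\log^2(d/\delta)/\epsilon^2)$. It therefore satisfies (1) with $\kappa=O(\sqrt d\log(d/\delta)/\epsilon)$. Hence (3) and (4) also hold in exactly the model of [CJMP22], with their summation protocol.

## 6 Key Techniques: Overview

Both theorems rest on one statement about batch queries, proved in Appendix B.

**Lemma 1 (Generic risk bound).** Suppose all answers satisfy (1). Let the start $x$ be independent of the unused samples, with $\mathbb E\|x-w^*\|^2\le D^2$. Here $D$ need not be the diameter of $W$. Then $\mathsf{Main}(x,D,\alpha)$ has excess risk at most $\alpha$. It uses

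$$O\big(N^2+\kappa N(1+\bar b)^{1/3}\big)\ \text{users}\qquad\text{in}\qquad O\big(1+\sqrt{\bar bN}\log^2(2+\bar bN)\big)\ \text{rounds}.$$

**Privacy.** A user's sample enters one secure sum. The honest shares in that sum contain a full discrete Laplace or Skellam variable. Everything afterwards is post-processing, so no composition is needed.

**Risk.** An ordinary gradient step is limited to length $1/\beta$. We simulate a step of length $Q/\beta$ by $S$ steps of length $O(Q/(\beta S^2))$.

The noise in this simulation is proportional to the distance from the loop's center. We cancel it with negative terms in the potential that are proportional to the same squared distance. The slowly increasing regularization weight $5+t/S$ supplies these terms. The number of users $U(Q)$ then satisfies

$$U(Q)\le O\big(Q^2+\kappa Q\sqrt S\big)+S\cdot U(14Q/S^2).$$

Acceleration divides $Q$ by order $S^2$ but creates only $S$ subproblems. The level costs therefore decrease geometrically, even if $S$ is squared at each level. This gives $U(Q)=O(Q^2+\kappa Q)$ with depth $O(\log\log Q)$.

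The outermost loop pays $\kappa N\sqrt T$ for privacy, and its steps pay $\kappa N\bar b/T$ in total. The two costs balance at $T\approx\bar b^{2/3}$.

**Limits of the analysis.** Let $E_j$ be the span of the first $j$ coordinate vectors. Call a method *zero-respecting* if the following holds whenever all previous answers lie in $E_j$:

- If it stops, its output lies in $E_j$.
- If it makes a query, then $\varphi(z,s)$ lies in the span of $E_j$ and of the gradients and proximal points of $f(\cdot,z)$ at points of $W\cap E_j$.

Algorithm 3 has this property when it starts at the origin and $W$ is a ball centered there.

**Proposition 1.** Let $b\ge1$, $n\ge\kappa$ and $d\ge\min\{b^{2/3},\sqrt{n/\kappa}\}$. There is an instance with parameters $L,D,b$, and a rule for answering queries that satisfies (1), on which every zero-respecting method with $n$ users has excess risk
$$\Omega\big(LD\min\{b^{1/3}\kappa/n,\ (\kappa/n)^{3/4}\}\big).$$

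The proof is in Appendix D. Its noise is chosen adversarially, so it is not a lower bound for all distributed protocols. In particular, it does not cover methods that exploit the isotropy of the actual privacy noise.

## 7 Conclusion

For $O(1)$-smooth convex losses, the central minimax rate requires neither a trusted server nor returning users, and it is attainable in $\tilde O(n^{1/4})$ rounds. For non-smooth losses, we improve the known rates polynomially, but the central rate remains open in this model. Our constants are large and unoptimized, and we have not evaluated the method experimentally.

# Appendix

## A Other Related Work

**Emulating a trusted server.** Beimel et al. [BHNS20] simulate any central algorithm with two shuffle rounds. This requires returning users and an honest majority. Bitansky et al. [BEGI25] show that every function has a statistical additive randomized encoding, which gives a general feasibility result for one-round shuffling. We do not know how to derive from it a collusion-tolerant optimizer with $\tilde O(d)$-bit messages.

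**Forgetting and variance reduction.** Forgetting between batches appears in the central bandit algorithm of [SS19], and [CZ22] combine it with distributed noise. Estimating gradients by differences from an anchor is due to [JZ13], with a streaming version in [FGKS15]. The closest private precursors are the trees of gradient differences in [AFKT21] and [ABG+23]. They treat $\ell_1$ geometry and stationary points, respectively, in the central model. Our levels are nested accelerated loops, each of which re-estimates the average gradient of the level below. This structure gives the geometric decrease in cost and the $b^{1/3}$ dependence.

**Acceleration.** Our potential is an estimate sequence in the sense of [Nes05]. Accelerating an inexact step that comes with an affine lower bound is close to [MS13] and [Lan16]. The cost accounting resembles recursive preconditioning [ST14], and the number $b^{2/3}$ of outer iterations parallels ball acceleration [CJJ+20]. Moreau smoothing and restarts are standard, and both are used in private optimization [BFTT19, FKT20, CJMP22].

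## B A General Risk Bound for Algorithm 3

A *tilt* of $F$ is a function $\Phi=F+\langle c,\cdot\rangle$. For a finitely supported distribution $\pi$ on $W$, define

$$\ell^\Phi_\pi(w)=\mathbb E_{s\sim\pi}\big[\Phi(s)+\langle\nabla\Phi(s),w-s\rangle\big],\qquad r(y,\pi;x)^2=\|y-x\|^2+\mathbb E_{s\sim\pi}\|s-x\|^2.$$

The function $\ell^\Phi_\pi$ is affine, and $\ell^\Phi_\pi\le\Phi$ on $W$ by convexity.

**Definition 3.** Consider a randomized procedure that maps $(x,g)\in W\times\mathbb R^d$ to $(y,\pi)$. Let $\Phi$ be the tilt with $\nabla\Phi(x)=g$, and put

$$\Gamma=\sup_{w\in W}\Big\{\Phi(y)-\ell_\pi^\Phi(w)-\frac{\|w-x\|^2}{\lambda}\Big\}+\frac{r(y,\pi;x)^2}{128\lambda}.$$

The procedure is a *$\lambda$-step* if $\mathbb E\Gamma\le0$ for every input $(x,g)$.

All expectations below are finite, since $W$ is bounded and all estimates have finite second moments.

### B.1 Analysis of One Loop

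For a run of Algorithm 1, write

$$r_t=r(y_t,\pi_t;x_t),\qquad Y=\frac1S\sum_{t=1}^S\big(\|u_t-x\|^2+A_tr_t^2\big).$$

**Lemma 2 (Potential).** Let $\Phi$ be a tilt, $S\ge256$ and $\Lambda=\lambda A_S/7$. Suppose that $\mathsf{Step}$ is a $\lambda$-step and that $\mathsf{Est}(\pi')$ is conditionally unbiased for $\mathbb E_{s\sim\pi'}\nabla\Phi(s)$. Let
$$\zeta_t=g_t-\nabla\Phi(x_t),\qquad \xi_t=h_t-\mathbb E_{s\sim\pi_t}\nabla\Phi(s).$$
Then

$$A_S\,\mathbb E\sup_{w\in W}\Big\{\Phi(y_S)-\ell^\Phi_\pi(w)-\frac{\|w-x\|^2}{\Lambda}\Big\}+\frac{\mathbb EY}{\lambda}\le\lambda\sum_{t=1}^SA_t\,\mathbb E\big[65\|\zeta_t\|^2+\|\xi_t\|^2\big].$$

*Proof.* Write $\ell_t=\ell^\Phi_{\pi_t}$ and $\Delta_t=u_t-u_{t-1}$.

*The inner step.* The tilt associated with the $t$-th call to $\mathsf{Step}$ is $\Phi+\langle\zeta_t,\cdot\rangle$. Let $\Gamma_t$ be the variable of Definition 3 for this call. The call uses new users, so $\mathbb E\Gamma_t\le0$. On every outcome and for every $w\in W$,

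$$\Phi(y_t)-\ell_t(w)\le\Gamma_t+\frac{\|w-x_t\|^2}\lambda-\frac{r_t^2}{128\lambda}+\langle\zeta_t,w-y_t\rangle.$$

Young's inequality gives
$$\langle\zeta_t,w-x_t\rangle\le\frac{\|w-x_t\|^2}\lambda+\frac\lambda4\|\zeta_t\|^2,\qquad \langle\zeta_t,x_t-y_t\rangle\le\frac{r_t^2}{256\lambda}+64\lambda\|\zeta_t\|^2.$$
Hence

$$\Phi(y_t)\le\ell_t(w)+\frac{2\|w-x_t\|^2}{\lambda}+\Gamma_t-\frac{r_t^2}{256\lambda}+65\lambda\|\zeta_t\|^2.$$

Take $w=(A_{t-1}y_{t-1}+tu_t)/A_t$, so that $w-x_t=t\Delta_t/A_t$. Multiply by $A_t$, and use $\ell_t(y_{t-1})\le\Phi(y_{t-1})$ and $t^2\le2A_t$:

$$A_t\Phi(y_t)-A_{t-1}\Phi(y_{t-1})\le t\ell_t(u_t)+\frac{4\|\Delta_t\|^2}\lambda+A_t\Big(\Gamma_t-\frac{r_t^2}{256\lambda}+65\lambda\|\zeta_t\|^2\Big).\tag{5}$$

*The estimate sequence.* Define

$$\psi_t(w)=\sum_{i\le t}i\big[\ell_i(w)+\langle\xi_i,w-u_{i-1}\rangle\big]+\frac{5+t/S}{\lambda}\|w-x\|^2.$$

The $i$-th bracket has slope $h_i$. Thus $u_t$ minimizes $\psi_t$ over $W$, and $\psi_0(u_0)=0$. Strong convexity gives $\psi_{t-1}(u_t)\ge\psi_{t-1}(u_{t-1})+5\|\Delta_t\|^2/\lambda$. Also $t\langle\xi_t,\Delta_t\rangle\ge-\|\Delta_t\|^2/\lambda-\lambda A_t\|\xi_t\|^2/2$. Therefore

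$$\psi_t(u_t)-\psi_{t-1}(u_{t-1})\ge t\ell_t(u_t)+\frac{4\|\Delta_t\|^2}\lambda+\frac{\|u_t-x\|^2}{S\lambda}-\frac{\lambda A_t}2\|\xi_t\|^2.\tag{6}$$

Combine (5) and (6), sum over $t$, and use $1/256\ge1/S$:

$$A_S\Phi(y_S)+\frac Y\lambda\le\psi_S(u_S)+\sum_tA_t\Big(\Gamma_t+65\lambda\|\zeta_t\|^2+\frac\lambda2\|\xi_t\|^2\Big).\tag{7}$$

*The accumulated noise.* Let $\Xi=\sum_tt\xi_t$. For every $w\in W$, Young's inequality for $\langle\Xi,w-x\rangle$ gives

$$\psi_S(u_S)\le\psi_S(w)\le A_S\ell^\Phi_\pi(w)+\frac{7\|w-x\|^2}\lambda+\frac\lambda4\|\Xi\|^2+\sum_tt\langle\xi_t,x-u_{t-1}\rangle.$$

The last two terms do not depend on $w$. The $\xi_t$ are martingale differences, so the last sum has mean zero and
$$\mathbb E\|\Xi\|^2=\sum_tt^2\,\mathbb E\|\xi_t\|^2\le2\sum_tA_t\,\mathbb E\|\xi_t\|^2.$$
Substitute into (7), take the supremum over $w$, and then take expectations. Since $7/\lambda=A_S/\Lambda$, the claim follows. ∎

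**Lemma 3 (Distances).** In every run of Algorithm 1, each of $\|x_t-x\|^2$, $\|y_t-x\|^2$ and $\mathbb E_{s\sim\pi_t}\|s-x\|^2$ is at most $4SY/(t+1)$. Moreover, $r(y_S,\pi;x)^2\le12Y$.

*Proof.* Put $R_0=0$ and
$$R_t=\frac1{A_t}\sum_{i\le t}\big(i\|u_{i-1}-x\|+A_ir_i\big).$$
If $\|y_{t-1}-x\|\le R_{t-1}$, the definition of $x_t$ gives $\|x_t-x\|\le R_t-r_t$. The triangle inequality then bounds both $\|y_t-x\|$ and $(\mathbb E_{s\sim\pi_t}\|s-x\|^2)^{1/2}$ by $R_t$. By induction, these bounds hold for all $t$.

Since $u_0=x$, $\sum_{i\le t}i=A_t$ and $\sum_{i\le t}A_i\le tA_t$, Cauchy–Schwarz gives

$$\Big(\frac1{A_t}\sum_{i\le t}i\|u_{i-1}-x\|\Big)^2\le\frac t{A_t}\sum_{i\le S}\|u_i-x\|^2,\qquad \Big(\frac1{A_t}\sum_{i\le t}A_ir_i\Big)^2\le\frac t{A_t}\sum_{i\le S}A_ir_i^2.$$

Hence $R_t^2\le2tSY/A_t=4SY/(t+1)$. Finally,
$$r(y_S,\pi;x)^2\le R_S^2+\frac1{A_S}\sum_ttR_t^2\le4Y+\frac{4S^2Y}{A_S}\le12Y.\qquad∎$$

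### B.2 Analysis of the Recursion

**Lemma 4 (Correctness).** If the losses are $\beta$-smooth and (1) holds, then $\mathsf{Step}_{j,\Lambda}$ is a $\Lambda$-step.

*Proof.* A recursive call replaces $Q$ by at most $14Q/256^2$, so the recursion terminates. We use induction on its depth. Fix $(x,g)$, and let $\Phi$ be the tilt with $\nabla\Phi(x)=g$.

Suppose $Q\le1$. Then $y$ minimizes $\ell^\Phi_{\delta_x}(w)+\|w-x\|^2/\Lambda$ over $W$. Smoothness gives
$$\Gamma\le\Big(\frac\beta2-\frac1\Lambda+\frac1{128\Lambda}\Big)\|y-x\|^2\le0.$$

Suppose $Q>1$. Since $\nabla\Phi(s)=g+\nabla F(s)-\nabla F(x)$, the estimator in line 3 is unbiased for $\mathbb E_{s\sim\pi'}\nabla\Phi(s)$. Its conditional variance is at most $\beta^2v\,\mathbb E_{s\sim\pi'}\|s-x\|^2$, where $v\le S/(200Q)^2$ by (2). By Lemma 3, both $\mathbb E\|\zeta_t\|^2$ and $\mathbb E\|\xi_t\|^2$ are at most $4\beta^2vS\,\mathbb EY/(t+1)$.

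The right side of Lemma 2 is therefore at most

$$132\,\lambda\beta^2vSA_S\,\mathbb EY=\frac{12936\,Q^2v}{S+1}\cdot\frac{\mathbb EY}\lambda\le\frac{\mathbb EY}{3\lambda}.$$

The equality uses $\lambda^2SA_S=98\Lambda^2/(S+1)$. Lemma 3 also gives
$$\frac{A_S\,r(y_S,\pi;x)^2}{128\Lambda}\le\frac{84Y}{128\lambda}.$$
By the induction hypothesis, Lemma 2 applies, and

$$A_S\,\mathbb E\Gamma\le\Big(\frac13+\frac{84}{128}-1\Big)\frac{\mathbb EY}\lambda\le0.\qquad∎$$

**Lemma 5 (Cost).** With $Q=\beta\Lambda$, a call to $\mathsf{Step}_{0,\Lambda}$ uses $O(Q^2+\kappa Q)$ users in $O(\sqrt Q\log^2(2+Q))$ rounds.

*Proof.* There is nothing to prove if $Q\le1$. Otherwise, let $Q_j$ and $S_j$ be the parameters at depth $j$, and let $J$ be the last depth with $Q_J>1$.

We have $Q_{j+1}\le14Q_j/S_j^2$. For $j<J$, this forces $S_j<4\sqrt{Q_j}$, and hence $S_j=256^{2^j}$. The number of calls at depth $j\le J$ is thus
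$$P_j=\prod_{i<j}S_i=256^{2^j-1}\ge256^j.$$
For $j\le J$ we also have

$$Q_j\le\frac{14^jQ}{P_j^2},\qquad S_j\le256P_j,\qquad S_j\le256\sqrt{Q_j}.$$

Each call at depth $j$ makes $2S_j$ queries of size $m(S_j,200Q_j)$. Since $S_j\le256Q_j^2$, the number of users at this depth is

$$O\big(P_jQ_j^2+\kappa P_jQ_j\sqrt{S_j}\big)=O\Big(\frac{196^j}{P_j^3}Q^2+\frac{14^j}{\sqrt{P_j}}\kappa Q\Big)=O\big((7/8)^j(Q^2+\kappa Q)\big).$$

Summing over $j$ proves the bound on users.

The number of rounds is
$$\sum_{j\le J}2P_jS_j\le4P_JS_J\le1024\cdot14^{J/2}\sqrt Q.$$
From $1<Q_J\le Q/P_J$ we get $2^J<1+\log_{256}Q$. Hence $14^{J/2}\le4^J\le(1+\log_{256}Q)^2$. ∎

### B.3 Proof of Lemma 1

*Risk.* First suppose that line 2 of Algorithm 3 does not apply. Condition on $x$, and use Lemma 2 with $\Phi=F$ and $S=T$. Lemma 4 verifies its hypothesis on $\mathsf{Step}$. Each estimate has variance at most $L^2v$, where $v\le T/(200N)^2$.

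Choose $w=w^*$ in the supremum, and use $\ell^F_\pi(w^*)\le F(w^*)$ and $\sum_tA_t\le TA_T$. Since $\lambda T\le14\Lambda/T$, we obtain

$$\mathbb EF(y_T)-F(w^*)\le\frac{D^2}\Lambda+66\lambda TL^2v\le\frac{D^2}{\Lambda}+\frac{924\Lambda L^2}{40000N^2}\le\frac\alpha2.\tag{8}$$

This argument does not use that $w^*$ is a minimizer.

Now suppose that line 2 applies. Let $p$ be the minimizer defining the envelope at $w\in W$. The envelope is convex and has the $\beta$-Lipschitz gradient $\beta(w-p)$. Strong convexity of the defining problem gives
$$\beta\|w-p\|^2\le f(w,z)-f(p,z)\le L\|w-p\|,$$
so this gradient has norm at most $L$. On $W$, the envelope lies between $f-L^2/(2\beta)=f-\alpha/2$ and $f$. Applying (8) to the envelopes, with the same comparator $w^*$, gives excess risk at most $\alpha$.

*Cost.* In both cases $\beta D/L=\bar b$ after line 2. The outer queries use
$$2T\,m(T,200N)=O(T+N^2+\kappa N\sqrt T)$$
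users. Each of the $T$ steps has parameter $Q=\beta\lambda\le56\bar bN/T^2$. By Lemma 5, the steps together use
$$O\Big(\frac{\bar b^2N^2}{T^3}+\frac{\kappa\bar bN}T\Big)$$
users. Since $\bar b^{2/3}\le T=O(1+\bar b^{2/3})$ and $\bar b\le N$, the total is $O(N^2+\kappa N(1+\bar b)^{1/3})$.

The number of rounds is $2T+O(T\sqrt Q\log^2(2+Q))$. This has the stated order, because $T=O(1+\sqrt{\bar bN})$ and $T\sqrt Q=O(\sqrt{\bar bN})$. ∎

## C Proofs of Theorems 1 and 2

**Privacy.** Fix neighboring datasets, and consider the batch of the honest user on whom they differ. The view before this batch has the same distribution under both datasets. The view after it is obtained by the same randomized map. It therefore suffices to compare the honest sums in this batch, conditionally on the past and on the auxiliary draws.

Every encoding satisfies $\|X_i\|\le k+\sqrt d\le2k$. Couple the two runs so that all other users have the same encodings, and condition on all encodings. The noiseless sums then differ by a vector $\Delta\in\mathbb Z^d$ with $\|\Delta\|\le4k$ and $\|\Delta\|_1\le4k\sqrt d$. A DP inequality for each such $\Delta$ is preserved by averaging over the encodings and by reduction modulo $M$.

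*Pólya noise.* There are at least $\gamma m$ honest users. By Fact 1, their total noise has the law of a vector of independent discrete Laplace variables, with $q=e^{-\epsilon/(4k\sqrt d)}$, plus an independent remainder. A shift by $\Delta$ changes the probabilities of the first vector by a factor of at most $q^{-\|\Delta\|_1}\le e^\epsilon$. Adding the remainder is post-processing.

*Skellam noise.* In the same way, each coordinate of the honest noise contains an independent $\mathrm{Sk}(\sigma^2)$ variable with $\sigma^2=128k^2\log(1/\delta)/\epsilon^2\ge3$. Apply Fact 2 to each coordinate, and use $|\Delta_j|\le\Delta_j^2$. The total divergence of integer order $a\ge2$ is at most

$$\frac{\|\Delta\|^2}{\sigma^2}\Big(\frac a2+\frac{2a+5}{4\sigma^2}\Big)\le\frac{a\|\Delta\|^2}{\sigma^2}\le\frac{a\epsilon^2}{8\log(1/\delta)}.$$

A divergence bound $B$ at order $a$ implies $\big(B+\frac{\log(1/\delta)}{a-1},\delta\big)$-DP [Mir17]. Take $a=1+\lceil2\log(1/\delta)/\epsilon\rceil$, which is at most $4\log(1/\delta)/\epsilon$. Both terms are then at most $\epsilon/2$.

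**Risk.** Consider first the ideal version of Algorithm 4, which sums over $\mathbb Z^d$ without a modulus. Its answer is unbiased. The sampling, rounding and privacy errors are uncorrelated, so its variance is at most

$$\frac{C^2}m+\frac{C^2}{k^2m^2}\Big(\frac{md}4+\mathbb E\Big\|\sum_i\eta_i\Big\|^2\Big).$$

We have $md\le k^2$. For Pólya noise, the inequality $2e^{-t}/(1-e^{-t})^2\le2/t^2$ gives $\mathbb E\|\sum_i\eta_i\|^2\le32k^2d^2/(\gamma\epsilon^2)$. For Skellam noise, this expectation is $128k^2d\log(1/\delta)/(\gamma\epsilon^2)$. In both cases the expression in parentheses is at most $k^2\kappa^2$, so (1) holds.

By Markov's inequality, $\|\sum_i\eta_i\|>\tau$ has probability at most $n^{-4}$. Otherwise the real protocol decodes the ideal sum exactly, since each coordinate of each $X_i$ lies in $[-k,k]$. There are at most $n$ batches, so the real and ideal runs can be coupled to agree with probability at least $1-n^{-3}$.

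Every point of $W$ has excess loss at most $LD$, and at most $2L^2/\mu$ if $F$ is $\mu$-strongly convex. The failure event is thus absorbed in (3) and (4), and it remains to analyze the ideal run. The communication bound follows from $\log M=O(\log(nd\kappa))$.

*Convex losses.* For a sufficiently small absolute constant $c>0$, set

$$N=c\min\Big\{\sqrt n,\ \max\Big\{\frac{n}{\kappa(1+b)^{1/3}},\ \Big(\frac n\kappa\Big)^{3/4}\Big\}\Big\}.$$

If $N<1$, output any point of $W$. Otherwise, run Algorithm 3 with $\alpha=LD/N$. Since $1+\bar b\le\min\{1+b,2N\}$, Lemma 1 shows that it uses at most $n$ users. In both cases the risk is at most $LD/N$, which is (3). The round bound follows from Lemma 1 and $N\le\sqrt n$.

*Strongly convex objectives.* Let $\alpha_i=2L^2/(\mu4^i)$ and $D_i=2^{2-i}L/\mu$. Choose any $w_0\in W$, and compute $w_i=\mathsf{Main}(w_{i-1},D_i,\alpha_i)$ with new users at each stage.

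The point $w_0$ has excess risk at most $\alpha_0$. If $w_{i-1}$ has excess risk at most $\alpha_{i-1}$, then
$$\mathbb E\|w_{i-1}-w^*\|^2\le2\alpha_{i-1}/\mu=D_i^2.$$
By Lemma 1, $w_i$ then has excess risk at most $\alpha_i$.

Stage $i$ has $N=2^{i+1}$ and $\bar b=\min\{2^{2-i}\beta/\mu,\,2^{i+1}\}$. Summing geometric series, the stages with $2^i\le K$ use

$$O\Big(K^2+\kappa\min\big\{K+(\beta/\mu)^{1/3}K^{2/3},\ K^{4/3}\big\}\Big)$$

users. This is at most $n$ for

$$K=c\min\Big\{\sqrt n,\ \max\Big\{\min\Big\{\frac n\kappa,\ \sqrt{\frac\mu\beta}\Big(\frac n\kappa\Big)^{3/2}\Big\},\ \Big(\frac n\kappa\Big)^{3/4}\Big\}\Big\}.$$

The final risk is at most $8L^2/(\mu K^2)$, including when $K<2$ and no stage is run. This proves (4). ∎

## D Proof of Proposition 1

We distribute a chain of losses among the users, as in [WS16], and hide each new coordinate at random, as in [ACD+23].

*The instance.* Let $W$ be the ball of radius $D/2$ about the origin. Put

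$$R=\big\lfloor\min\{b^{2/3},\sqrt{n/\kappa}\}\big\rfloor\ge1,\qquad p=\frac{\kappa R}{2n},\qquad a=\frac D{2\sqrt R}.$$

Then $pR\le1/2$. Define

$$H(t)=\begin{cases}\beta t^2/4,&|t|\le L/\beta,\\ L|t|/2-L^2/(4\beta),&\text{otherwise,}\end{cases}$$

with $H(t)=L|t|/2$ and $H'(0)=0$ if $\beta=\infty$.

A user has type $i\in\{1,\dots,R\}$ with probability $p$ each, and otherwise has zero loss. A user of type $i$ has loss $H(w_{i-1}-w_i)$, where $w_i$ is the $i$-th coordinate of $w$ and $w_0:=a$. These losses are convex, $L$-Lipschitz and $\beta$-smooth. The point whose first $R$ coordinates equal $a$, and whose other coordinates vanish, lies in $W$ and has $F=0$.

We have $H(t)\ge\min\{\beta t^2,L|t|\}/4$, and $\beta a/R\ge L/2$ because $R^{3/2}\le b$. If $w_R=0$, Jensen's inequality therefore gives

$$F(w)\ge pR\,H(a/R)\ge\frac{pLa}8=\frac{LD\kappa\sqrt R}{32n}.\tag{9}$$

*The answers.* Let $j$ be the least index such that all previous answers lie in $E_j$, and suppose $j<R$. Fix a point of $W\cap E_j$.

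- For a type $i\le j+1$, gradients and proximal points lie in $E_{\max\{i,j\}}$. For proximal points, this holds because setting later coordinates to zero preserves feasibility and the loss, and does not increase the distance.
- For a type $i\ge j+2$, the point already minimizes the loss. The gradient is zero and the proximal map fixes the point.

Hence only type $j+1$ can produce a value outside $E_j$. The mean of a zero-respecting query lies in $E_{j+1}$, and its coordinate $j+1$ has absolute value at most $pC$.

Let $q=\min\{1,pm/\kappa\}$. Answer with the exact mean, except that coordinate $j+1$ is multiplied by $B/q$ for an independent $B\sim\mathrm{Bernoulli}(q)$. This answer is unbiased. Its variance is zero if $q=1$, and otherwise it is at most $p^2C^2/q^2=\kappa^2C^2/m^2$. Thus (1) holds. Once $j=R$, answer exactly.

*Progress.* A batch of size $m$ increases $j$ by at most one, and does so with probability at most $pm/\kappa$. The expected final value of $j$ is therefore at most $pn/\kappa=R/2$. By Markov's inequality, the output has $w_R=0$ with probability at least $1/2$. By (9), the excess risk is at least

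$$\frac{LD\kappa\sqrt R}{64n}\ge\frac{LD}{64\sqrt2}\min\Big\{b^{1/3}\frac\kappa n,\ \Big(\frac\kappa n\Big)^{3/4}\Big\}.\qquad∎$$
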